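\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand\one{\mathbf{1}}

\title{Spectral Sparsifiers of Arboricity Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that every weighted graph is spectrally approximated, within a factor of $26$, by a reweighted subgraph that is the union of two forests. One forest does not give any constant factor. For rational weights, and with a larger constant factor, the subgraph can be made $2$-degenerate and found in deterministic polynomial time. We also prove the existence of $(1+\epsilon)$-spectral sparsifiers made of $\lceil(1+2/\epsilon)^2\rceil+2$ forests.
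\end{abstract}

\section{Introduction}

Let $G=(V,E,c)$ be an undirected graph with $n$ vertices, positive edge weights $c_e$, and Laplacian $L_G$. Following Spielman and Teng \cite{ST}, we call a weighted graph $H$ on $V$ a \textbf{$\rho$-spectral sparsifier} of $G$ when
\begin{equation}\label{def}
\rho^{-1}\, x^TL_Gx \leq x^TL_Hx \leq \rho\, x^TL_Gx
\qquad\text{for every } x\in\mathbb{R}^V .
\end{equation}

For $\rho=1+\epsilon$, sampling by effective resistance gives sparsifiers with $O(n\log n/\epsilon^2)$ edges \cite{SS}. Batson, Spielman, and Srivastava \cite{BSS} reduced this to $\lceil d_\epsilon(n-1)\rceil$ edges, where
\[
d_\epsilon=(1+2/\epsilon)^2 .
\]
A bound on the total number of edges still permits dense subgraphs. Chu, Cohen, Pachocki, and Peng \cite{CCPP} ruled these out. Using the solution of the Kadison-Singer problem \cite{MSS,Sri}, they obtained sparsifiers in which every vertex set $U$ spans $O(|U|/\epsilon^2)$ edges, and which therefore split into $O(1/\epsilon^2)$ forests. The recent algorithms for Kadison-Singer \cite{EJ,JSS,Kat} make that bound constructive (see Corollary \ref{first}), but they too leave open how few forests are needed for a constant-factor approximation. As for random spanning trees, $O(\log^2 n/\epsilon^2)$ of them give a spectral sparsifier \cite{KS}, and two of them approximate the cuts of a bounded-degree graph within $O(\log n)$ \cite{GRV}.

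Our main result is that the number of forests needed is exactly two. All of the sparsifiers we construct are reweighted subgraphs of $G$.
\begin{itemize}
\item Every graph has a $26$-spectral sparsifier that is the union of two forests (Theorem \ref{twentysix}). This is an existence statement.
\item For rational weights and rational $0<\delta\leq1$, a deterministic polynomial-time algorithm finds an $O(1/\delta)$-spectral sparsifier that has at most $(1+\delta)n$ edges and is $2$-degenerate, and so is the union of two forests (Theorem \ref{main}). The hidden constant is large. The order of the dependence on $\delta$ is the one that \cite{BSS} gives for the edge count alone.
\item No constant factor is possible with one forest. Nor is one possible, for any fixed $k<2$, with reweighted subgraphs in which every $U$ spans at most $k|U|$ edges (Theorem \ref{lower}).
\item For every $\epsilon>0$ there exists a $(1+\epsilon)$-spectral sparsifier that is the union of $\lceil d_\epsilon\rceil+2$ forests (Corollary \ref{eps}). So the density bound of \cite{BSS} can be imposed on all subgraphs at once, at the price of an additive constant.
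\end{itemize}
These sparsifiers answer cut queries by reading very few edges. For a constant-factor estimate, two edges per queried vertex are enough.

Our algorithm first finds a set $S$ of edges that is almost as sparse as a forest on every vertex set, and weakens the other edges until they have tiny leverage. It then groups those other edges into bundles so that $S$ together with \emph{any} one edge from each bundle is $2$-degenerate. Kadison-Singer rounding chooses the edges. In this way its constant affects only the approximation factor, and not the number of forests.

Several ingredients come from earlier work. Favoring a sparse subgraph and sparsifying the rest is the strategy of \cite{KMST,KMP}, and local search on a determinant goes back to optimal design \cite{Fed}. Repeated halving is used in \cite{Sri}, and with prescribed pairs by Bownik \cite{Bow}. Our explicit constants use the polynomials and the barrier method of \cite{MSS} together with the averaging argument of \cite{BSS}. The additional ingredient there is a bound on the smallest root (Lemma \ref{roots}). Chen and Liu \cite{CL} apply the same polynomials to the related problem of restricted invertibility with prescribed group cardinalities.

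\section{Preliminaries}

Parallel edges can be merged and components can be treated separately. So unless we say otherwise, $G$ is simple and connected, with $n\geq2$. We write $E(U)$ for the set of edges with both ends in $U$. If $aL_G\preceq L_H\preceq bL_G$ with $a>0$, then a scalar multiple of $H$ is a $\sqrt{b/a}$-spectral sparsifier of $G$.

\subsection{Effective Resistance and Leverage}

We regard the weights $c_e$ as conductances. For an edge $e=uv$, let $b_e=\one_u-\one_v$, so that $L_G=\sum_e c_eb_eb_e^T$. The effective resistance of $e$ is $R_e=b_e^TL_G^+b_e$, and its \textbf{leverage} is $\tau_e=c_eR_e$. We write $\tau(F)=\sum_{e\in F}\tau_e$. The vectors $v_e=\sqrt{c_e}\,(L_G^+)^{1/2}b_e$ satisfy
\begin{equation}\label{iso}
\|v_e\|^2=\tau_e,\qquad \sum_e v_ev_e^T=I \quad\text{on the range of } L_G .
\end{equation}
In particular $\tau_e\leq1$ and $c_eb_eb_e^T\preceq\tau_eL_G$. These facts and the next lemma also hold for disconnected graphs.

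\begin{lemma}[{\cite[Lemma 3.3]{CCPP}}]\label{foster}
For every nonempty $U\subseteq V$, $\tau(E(U))\leq|U|-1$.
\end{lemma}
\begin{proof}
The left side is the trace of $\sum_{e\in E(U)}v_ev_e^T$. This matrix has norm at most $1$ and rank at most $|U|-1$.
\end{proof}

\subsection{The Ezeunala-Jiang Signing Algorithm}

\begin{theorem}[{\cite[Theorem 1.1]{EJ}}]\label{signing}
A deterministic polynomial-time algorithm takes rational Hermitian matrices $H_1,\dots,H_N$ of rank at most one and returns signs $s_i\in\{\pm1\}$ with
\[
\Big\|\sum_i s_iH_i\Big\|\leq13\,\Big\|\sum_iH_i^2\Big\|^{1/2}.
\]
\end{theorem}

Kyng, Luh, and Song \cite{KLS} had already shown that such signs exist, with $4$ in place of $13$. We need \cite{EJ} only for running times.

\subsection{The Marcus-Spielman-Srivastava Polynomials}

The mixed characteristic polynomial of positive semidefinite $r\times r$ matrices $A_1,\dots,A_N$ is
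\[
\mu[A_1,\dots,A_N](x)=\prod_{i=1}^N(1-\partial_{z_i})\det\Big(xI+\sum_iz_iA_i\Big)\Big|_{z=0}.
\]
It is monic of degree $r$ and affine in each $A_i$, and its roots sum to $\sum_i\tr A_i$ (see \cite[Lemmas 2.3 and 2.10]{Bow}).

\begin{theorem}[{\cite[Theorem 4.1, Corollary 4.4, Theorem 5.1]{MSS}}]\label{mss}
The polynomial $\mu[A_1,\dots,A_N]$ is real-rooted. If every $A_i$ has rank at most one, it is the characteristic polynomial of $\sum_iA_i$. If $\sum_iA_i=I$ and $\tr A_i\leq\alpha$ for all $i$, its roots are at most $(1+\sqrt\alpha)^2$.
\end{theorem}

A real polynomial $P$ is \textbf{real stable} if it is nonzero whenever all of its variables have positive imaginary part. A real point $w$ is \textbf{above the roots} of $P$ if $P(w+y)>0$ for all $y\geq0$. At such a point we set $\Phi^i_P(w)=\partial_iP(w)/P(w)$. We use three standard facts from \cite[Sections 3 and 5]{MSS}.
\begin{itemize}
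\item The polynomial $\det(z_0I+\sum_iz_iA_i)$ is real stable.
\item Real stability is preserved by fixing a variable at a real value, unless the result is identically zero. It is preserved by $1-\partial_i$, and hence (replace $z$ by $-z$) by $1+\partial_i$.
\item If $P$ is real stable and $w$ is above its roots, then $\Phi^i_P(w+y)\leq\Phi^i_P(w)$ for all $y\geq0$.
\end{itemize}

\subsection{Uniform Sparsity, Arboricity, and Treelike Orderings}

We use the terminology of \cite{CCPP}.

\begin{definition}
A graph has \textbf{arboricity} at most $k$ if it is a union of $k$ forests. It is \textbf{$k$-uniformly sparse}, for real $k$, if $|E(U)|\leq k|U|$ for all $U\subseteq V$. Given an ordering of $V$, the forward edges of a vertex are its edges to later vertices. The ordering is \textbf{$k$-treelike} if no vertex has more than $k$ forward edges. Graphs with such an ordering are also called $k$-degenerate.
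\end{definition}

By the theorem of Nash-Williams \cite{NW}, a graph is a union of $k$ forests if and only if $|E(U)|\leq k(|U|-1)$ for all nonempty $U$.

\begin{lemma}\label{forests}
Let $k$ be a positive integer. A graph with a $k$-treelike ordering is $k$-uniformly sparse and has arboricity at most $k$. A simple $k$-uniformly sparse graph has arboricity at most $k+1$.
\end{lemma}
\begin{proof}
Give the forward edges of each vertex distinct colors from $\{1,\dots,k\}$. The earliest vertex of a cycle has two forward edges on that cycle, so each color class is a forest. This proves the first claim. For the second, apply Nash-Williams' theorem. We have $k|U|\leq(k+1)(|U|-1)$ when $|U|\geq k+1$, and $\binom{|U|}{2}\leq(k+1)(|U|-1)$ otherwise.
\end{proof}

\section{The Main Result}

\subsection{Two Forests in Polynomial Time}

We begin by turning Theorem \ref{signing} into a routine that keeps at most one edge from each of many bundles. This is an algorithmic form of the iterated selection in \cite{Bow}.

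\begin{lemma}\label{bundle}
Let $G$ have rational conductances, with parallel edges allowed, and let $0<\eta\leq10^{-6}$ be rational. Suppose we are given disjoint sets of edges, called bundles, each of total leverage at most $\eta$. In deterministic polynomial time we can assign new nonnegative rational conductances to the bundled edges, at most one of them nonzero in each bundle, so that the resulting graph $H$ satisfies
\[
(1-400\sqrt\eta)L_G\preceq L_H\preceq(1+400\sqrt\eta)L_G .
\]
\end{lemma}
\begin{proof}
We first choose rational coordinates. A conductance $p/q=pq/q^2$ is a sum of $O(1+\log pq)$ rational squares, by the binary expansion of $pq$. So we can compute a rational matrix $Y$ with $Y^TY=L_G$. Let $W=YL_G^+$. Then $\|Wb_e\|^2=R_e$, and $WL_GW^T$ is an orthogonal projection. It suffices to achieve
\begin{equation}\label{goal}
\|W(L_H-L_G)W^T\|\leq400\sqrt\eta,
\end{equation}
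because the quadratic form of this matrix at $Yx$ is $x^T(L_H-L_G)x$, and $\|Yx\|^2=x^TL_Gx$.

Let $K$ be the least integer with $2^K\geq4|E|$, and let $\beta=4\eta/2^K$. For each bundled edge choose $a_e\in\{2^j:j\in\mathbb{Z}\}$ with $\beta/4<a_e^2R_e\leq\beta$. Replace $e$ by $\lfloor c_e/a_e^2\rfloor$ copies of conductance $a_e^2$, each represented by the rational vector $a_eWb_e$. The discarded conductance contributes at most $|E|\beta\leq\eta$ to the left side of \eqref{goal}. Each bundle now has at most $4\eta/\beta=2^K$ vectors. Pad it with zero vectors to have exactly $2^K$.

We halve every bundle $K$ times. Let $M_i=2^i\sum xx^T$, where the sum is over the vectors $x$ that survive $i$ rounds. Then $\|M_0\|\leq1$. Suppose that $i<K$ and $\|M_i\|\leq2$. Pair up the survivors inside each bundle, and concatenate each pair into a vector $u=(x,x')$. Since $\|u\|^2\leq2\beta$ and $uu^T\preceq2\operatorname{diag}(xx^T,x'x'^T)$,
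\[
\Big\|\sum_u(uu^T)^2\Big\|\leq4\beta\,2^{-i}\|M_i\|\leq8\beta\,2^{-i}.
\]
Apply Theorem \ref{signing} to the matrices $uu^T$. Keep $x$ if $s_u=1$, and keep $x'$ otherwise. Then $M_{i+1}-M_i=2^i\sum_us_u(xx^T-x'x'^T)$, which is $2^i$ times the difference of the two diagonal blocks of $\sum_us_uuu^T$. Hence
\[
\|M_{i+1}-M_i\|\leq26\sqrt{8\beta\,2^i}.
\]
Over all $i<K$, these bounds add up to at most $26\sqrt{32\eta}/(\sqrt2-1)<356\sqrt\eta<1$. By induction $\|M_i\|\leq2$ throughout, and $\|M_K-M_0\|\leq356\sqrt\eta$.

One vector is left in each bundle. If it represents an edge $e$, give $e$ conductance $2^Ka_e^2$. Give all other bundled edges conductance zero. Then \eqref{goal} holds.
\end{proof}

One application recovers the $O(1/\epsilon^2)$ bound of \cite{CCPP} in polynomial time.

\begin{corollary}\label{first}
Let $G$ have rational conductances and let $D\geq2\cdot10^6$ be an integer. In deterministic time polynomial in $D$ and the input size, we can find a reweighted subgraph $H$ with a $D$-treelike ordering and
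\[
\big(1-400\sqrt{2/D}\big)L_G\preceq L_H\preceq\big(1+400\sqrt{2/D}\big)L_G .
\]
\end{corollary}
\begin{proof}
By Lemma \ref{foster}, every nonempty $U$ contains a vertex whose edges in $E(U)$ have total leverage at most $2$. Removing such vertices one at a time orders $V$ so that the forward edges of each vertex have total leverage at most $2$. Split every edge into $D$ equal parallel copies. For each vertex and each $i\leq D$, bundle the $i$-th copies of its forward edges. Apply Lemma \ref{bundle} with $\eta=2/D$, and merge parallel edges.
\end{proof}

To get from $D$ down to $2$, we first create a gap in the leverages.

\begin{lemma}\label{gap}
Let $G$ have rational conductances, let $\theta,\eta\in(0,1)$ be rational, and put $\gamma=\theta\eta/4$. For $S\subseteq E$, let $G_S$ be obtained from $G$ by multiplying the conductances outside $S$ by $\gamma$. In deterministic polynomial time we can find $S$ such that, in $G_S$, every edge of $S$ has leverage at least $1-\theta$ and every other edge has leverage at most $\eta$.
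\end{lemma}
\begin{proof}
Start with $S=\emptyset$. While some edge violates its condition, move it into or out of $S$.

Let $Z(S)>0$ be the determinant of $L_{G_S}$ with its first row and column deleted. By the matrix determinant lemma, multiplying the conductance of an edge of leverage $\tau$ by $a$ multiplies $Z$ by $1-\tau+a\tau$. So an insertion multiplies $Z$ by at least $\eta/\gamma=4/\theta$, and a removal multiplies it by at least $\theta$. Either move at least doubles $Z(S)(\theta/2)^{|S|}$. This quantity starts at $Z(\emptyset)$ and never exceeds $Z(E)=\gamma^{-(n-1)}Z(\emptyset)$. So there are at most $(n-1)\log_2(1/\gamma)$ moves.
\end{proof}

The next lemma is purely combinatorial, and supplies the bundles.

\begin{lemma}\label{peel}
Let $(V,E)$ be simple and $D$-uniformly sparse, and let $S\subseteq E$ be such that $(V,S)$ is $\frac87$-uniformly sparse. In polynomial time we can partition $E\setminus S$ into bundles of at most $84D$ edges with the following property. Whenever $F\subseteq E\setminus S$ has at most one edge in each bundle, $(V,S\cup F)$ has a $2$-treelike ordering.
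\end{lemma}
\begin{proof}
Let $U\subseteq V$ be nonempty. Call $u\in U$ \emph{light} if it meets at most $42D$ edges of $E(U)$. Since $|E(U)|\leq D|U|$, more than $\frac{20}{21}|U|$ vertices are light. The $S$-degree of $u$ is the number of edges of $S\cap E(U)$ that it meets. A \emph{block} of $U$ is either
\begin{itemize}
\item a single light vertex of $S$-degree at most $1$, or
\item two light vertices of $S$-degree $2$ that are joined by an edge of $S$.
\end{itemize}

We claim that $U$ has a block. Suppose not. Let $s=|S\cap E(U)|$, and let $a$ and $b$ count the light vertices of $S$-degree exactly $2$ and at least $3$, respectively. There are no other light vertices. No edge of $S$ joins two vertices of the first kind, so $2a\leq s$. Counting degrees gives $2a+3b\leq2s$. Therefore
\[
6(a+b)=2a+2(2a+3b)\leq5s\leq\tfrac{40}{7}|U| .
\]
This says that $a+b\leq\frac{20}{21}|U|$, a contradiction.

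Now start from $U=V$. Find a block $X$, form a bundle from the edges of $E(U)\setminus S$ that meet $X$, remove $X$ from $U$, and repeat. The bundles partition $E\setminus S$, and each has at most $84D$ edges.

Given $F$, list the blocks in order of removal. The vertex of a one-vertex block has at most one forward edge in $S$ and at most one in $F$. Consider a block $\{u,v\}$. Since $uv\in S$ and the graph is simple, each edge of its bundle meets only one of $u$ and $v$. So one of them, say $u$, meets no edge of $F$ from this bundle. Put $u$ before $v$. Then $u$ has two forward edges, both in $S$. The vertex $v$ has one forward edge in $S$ and at most one in $F$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Given a graph $G$ with rational conductances and a rational $0<\delta\leq1$, a deterministic polynomial-time algorithm finds a reweighted subgraph $H$ that is a $(C/\delta)$-spectral sparsifier of $G$, has at most $(1+\delta)n$ edges, and has a $2$-treelike ordering. In particular, $H$ is $2$-uniformly sparse and is the union of two forests.
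\end{theorem}
\begin{proof}
Set
\[
D=2\cdot10^6,\qquad M=\frac{84D}{\delta},\qquad \theta=\frac\delta8,\qquad \eta=\frac{10^{-6}}{2M},\qquad \gamma=\frac{\theta\eta}{4}\geq\frac{\delta^2}{2\cdot10^{16}} .
\]
Corollary \ref{first} gives a $D$-uniformly sparse reweighted subgraph $G_1$ with $0.6L_G\preceq L_{G_1}\preceq1.4L_G$. Apply Lemma \ref{gap} to $G_1$ to get a set $S$ and the graph $G_2=(G_1)_S$. Then $\gamma L_{G_1}\preceq L_{G_2}\preceq L_{G_1}$. Lemma \ref{foster}, applied in $G_2$, shows that for all nonempty $U$,
\begin{equation}\label{Ssparse}
|S\cap E(U)|\leq\frac{|U|-1}{1-\delta/8}\leq\Big(1+\frac\delta7\Big)(|U|-1).
\end{equation}
So Lemma \ref{peel} applies to $G_2$ and $S$.

Merge the resulting bundles greedily, closing a merged bundle as soon as it has at least $M$ edges. Each merged bundle has at most $2M$ edges, and so has total leverage at most $2M\eta=10^{-6}$ in $G_2$. There are at most $Dn/M+1=\delta n/84+1$ merged bundles.

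Apply Lemma \ref{bundle} to $G_2$ and the merged bundles. It returns a graph $H$ with $0.6L_{G_2}\preceq L_H\preceq1.4L_{G_2}$ and edge set $S\cup F$, where $F$ has at most one edge in each merged bundle. Then $F$ also has at most one edge in each original bundle, so $H$ has a $2$-treelike ordering, which the proof of Lemma \ref{peel} constructs. By \eqref{Ssparse}, the number of edges is at most
\[
(1+\delta/7)(n-1)+\delta n/84+1\leq(1+\delta)n .
\]
Finally, $0.36\gamma L_G\preceq L_H\preceq1.96L_G$. Multiplying $H$ by $10^8/\delta$ gives \eqref{def} with $\rho=10^9/\delta$. The last sentence of the theorem follows from Lemma \ref{forests}.
\end{proof}

\subsection{Explicit Bounds at Every Accuracy}

If we give up the running time, we get much better constants by letting each vertex choose $d$ of its edges. This requires control of both extreme roots of a mixed characteristic polynomial. Theorem \ref{mss} handles the largest root, and the next three lemmas handle the smallest.

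Fix an integer $d\geq2$ and a real $\varphi>0$. For a univariate polynomial $h$, define
\begin{equation}\label{params}
\psi=\Big(1+\frac1d\Big)\varphi,\qquad t=\frac1{1+\psi},\qquad T(h)=\big((1+\partial)^dh\big)(-dt).
\end{equation}

\begin{lemma}\label{uni}
Let $h(s)=\prod_l(1+\sigma_ls)$ be a finite product with $\sigma_l\geq0$ and $\sum_l\sigma_l\leq\varphi$. Then $T(sh)\geq0$ and $T(h)\geq1$.
\end{lemma}
\begin{proof}
We have $T(1)=1$ and $T((1+\sigma s)h)=T(h)+\sigma T(sh)$, so the second claim follows from the first by induction.

For the first claim, fix the number of factors. Among the admissible vectors $\sigma$ that minimize $T(sh)$, take one with the fewest nonzero entries. Suppose it has two unequal positive entries $\sigma_1,\sigma_2$. With their sum fixed, $T(sh)$ is affine in $\sigma_1\sigma_2$, and this product can move in both directions. So $T(sh)$ does not depend on the product, and we can make one of the entries zero, a contradiction. Thus all nonzero entries are equal. If there are none, then $T(s)=d(1-t)>0$. Otherwise $h$ is a positive multiple of $(s+\lambda)^k$, where $k\geq1$ and $\lambda\geq k/\varphi$.

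Let $y(x)=(1+\partial)^{d-1}x^k$. This polynomial is real-rooted with nonnegative coefficients, so $y=\prod_{i=1}^k(x+r_i)$ with all $r_i\geq0$. The identity
\begin{equation}\label{leibniz}
(1+\partial)^d(xg)=x(1+\partial)^dg+d(1+\partial)^{d-1}g
\end{equation}
gives $T\big(s(s+\lambda)^k\big)=dt\cdot(\psi y-y')(\lambda-dt)$. To the right of the roots of $y$, the ratio $y'/y$ decreases from $+\infty$ to $0$. Let $x_0$ be the point there at which it equals $\psi$. It suffices to prove that $x_0+dt\leq k/\varphi$.

Applying $(1+\partial)^d$ to $x\cdot(x^k)'=kx^k$ and using \eqref{leibniz}, we get
\begin{equation}\label{ode}
x(y'+y'')+dy'=k(y+y').
\end{equation}
At $x_0$ we have $y''/y=\psi^2-\Sigma$, where $\Sigma=\sum_i(x_0+r_i)^{-2}$. Dividing \eqref{ode} at $x_0$ by $(1+\psi)y(x_0)$ yields
\[
\psi(x_0+dt)=k+t\,x_0\Sigma .
\]
Since $k\psi/\varphi=k+k/d$, it remains to show that
\begin{equation}\label{need}
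x_0\Sigma=\psi-\sum_i\frac{r_i}{(x_0+r_i)^2}\ \leq\ \frac kd(1+\psi).
\end{equation}
This is clear if $k\geq d$. If $k<d$, then $y(0)>0$, so every $r_i$ is positive, and \eqref{ode} at $x=0$ gives $\sum_i1/r_i=k/(d-k)$. Put $\nu=1-k/d$. By the AM-GM inequality,
\[
\sum_i\frac{r_i}{(x_0+r_i)^2}\geq\sum_i\Big(\frac{\nu}{x_0+r_i}-\frac{\nu^2}{4r_i}\Big)=\nu\psi-\frac{\nu k}{4d},
\]
and \eqref{need} follows.
\end{proof}

\begin{lemma}\label{step}
Let $P$ be real stable, let $w$ be above its roots, and suppose that $\Phi_P^j(w)\leq\varphi$. Put $Q=(1+\partial_j)^dP$ and $w'=w-dt\one_j$. Then $w'$ is above the roots of $Q$, and $\Phi_Q^i(w')\leq\Phi_P^i(w)$ for all $i\neq j$.
\end{lemma}
\begin{proof}
The polynomial $p(s)=P(w+s\one_j)$ has only negative real roots. So $p(s)=P(w)\prod_l(1+\sigma_ls)$, with $\sigma_l>0$ and $\sum_l\sigma_l=\Phi_P^j(w)\leq\varphi$. By Lemma \ref{uni}, $Q(w')=T(p)>0$. Since $\Phi^j_P$ is nonincreasing, the same argument applies at $w+y$ for every $y\geq0$. Thus $w'$ is above the roots of $Q$.

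Let $g(s)=\partial_iP(w+s\one_j)$. If $\operatorname{Im}s>0$, the polynomial $u\mapsto P(w+s\one_j+u\one_i)$ has no zero in the open upper half-plane and none at $u=0$. Its logarithmic derivative at $0$, which is $g(s)/p(s)$, therefore has nonpositive imaginary part. A real rational function that maps the upper half-plane into the closed lower half-plane has simple real poles with positive residues, and its polynomial part is affine with nonpositive slope. So
\[
\frac{g(s)}{p(s)}=\kappa-\omega_0s+\sum_l\frac{\omega_l}{1+\sigma_ls}
\]
for some real $\kappa$ and some $\omega_0,\omega_l\geq0$. Since $g(0)/p(0)=\Phi_P^i(w)$,
\[
\Phi_P^i(w)\,p(s)-g(s)=\omega_0\,s\,p(s)+\sum_l\omega_l\sigma_l\,s\,\frac{p(s)}{1+\sigma_ls}.
\]
By Lemma \ref{uni}, $T$ is nonnegative on each term on the right. Hence $\partial_iQ(w')=T(g)\leq\Phi_P^i(w)\,Q(w')$.
\end{proof}

\begin{lemma}\label{roots}
Let $B_1,\dots,B_m$ be positive semidefinite $r\times r$ matrices with $\sum_jB_j=I$ and $\tr B_j\leq1$, and let $d\geq2$ be an integer. Let $\mu$ be the mixed characteristic polynomial of the list that contains $d$ copies of each $B_j/d$. Then all roots of $\mu$ lie in the interval
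\begin{equation}\label{window}
\left[\Big(1-\frac{\sqrt{d+1}}{d}\Big)^2,\ \Big(1+\frac1{\sqrt d}\Big)^2\right].
\end{equation}
\end{lemma}
\begin{proof}
The upper bound is Theorem \ref{mss}. For the lower bound, let
\[
\xi=\frac{\sqrt{d+1}}{d}<1,\qquad \ell=(1-\xi)^2,\qquad \varphi=\frac1{d\,\xi(1-\xi)} .
\]
Then \eqref{params} gives $\psi=\xi/(1-\xi)$ and $t=1-\xi$. Define the real stable polynomials
\[
P_0=\det\Big(z_0I+\sum_{j=1}^mz_jB_j/d\Big),\qquad P_j=(1+\partial_j)^dP_{j-1}.
\]
At $w=(-\ell,dt,\dots,dt)$, the matrix in $P_0$ equals $(t-\ell)I=\xi(1-\xi)I$. So $w$ is above the roots of $P_0$, and $\Phi_{P_0}^j(w)=\varphi\tr B_j\leq\varphi$ for $1\leq j\leq m$. Apply Lemma \ref{step} for $j=1,\dots,m$ in turn. It follows that $(-\ell,0,\dots,0)$ is above the roots of $P_m$.

In the definition of $\mu$, the $d$ variables attached to the copies of $B_j/d$ enter only through their sum. Therefore $P_m(-x,0,\dots,0)=(-1)^r\mu(x)$, and $\mu$ has no root $x\leq\ell$.
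\end{proof}

To pass from roots to vectors we use the averaging argument of \cite{BSS}, in which a free choice of weight reconciles an upper and a lower constraint. We claim no novelty for this step, and prove it in the form we need.

\begin{lemma}\label{round}
Let $A_1=\sum_ew_ew_e^T$ be a finite sum, let $A_2,\dots,A_N$ be positive semidefinite, and suppose that the roots of $\mu[A_1,\dots,A_N]$ lie in $[a,b]$. Then $A_1$ can be replaced by zero, or by a positive multiple of a single $w_ew_e^T$, so that the roots still lie in $[a,b]$.
\end{lemma}
\begin{proof}
Discard any zero vectors, and suppose first that the roots lie in $(a,b)$. For $y\geq0$, write
\[
p_y=\mu\Big[\sum_ey_ew_ew_e^T,A_2,\dots,A_N\Big]=q-\sum_ey_eq_e ,
\]
and let $p=p_{\one}$. Each $p_y$ is real-rooted and monic of degree $r$. Each $q_e$ has degree $r-1$ and leading coefficient $\|w_e\|^2>0$.

We claim that $\beta_e:=q_e(b)$ is positive. Otherwise $q_e$ has a largest real root $\zeta\geq b$. Then $p/q_e$ is positive on $(\zeta,\infty)$ and tends to $+\infty$ at both ends, so it attains a minimum $s_0>0$ at some $x_*$. For $s$ slightly below $s_0$, the polynomial $p-sq_e$ has a root near $x_*$ but no real root in $(\zeta,\infty)$. This contradicts real-rootedness.

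Let $\alpha_e=(-1)^{r-1}q_e(a)$. We choose $y^*\geq0$ with at most one nonzero entry so that
\[
\sum_ey_e^*\alpha_e\geq\sum_e\alpha_e\qquad\text{and}\qquad\sum_ey_e^*\beta_e\leq\sum_e\beta_e .
\]
If $\sum_e\alpha_e\leq0$, take $y^*=0$. Otherwise let $f$ minimize $\beta_f/\alpha_f$ subject to $\alpha_f>0$, and take $y_f^*=\sum_e\alpha_e/\alpha_f$. The second inequality holds because $\beta_e\geq(\beta_f/\alpha_f)\alpha_e$ for every $e$.

On the segment from $\one$ to $y^*$ we have $p_y(b)\geq p(b)>0$ and $(-1)^rp_y(a)\geq(-1)^rp(a)>0$. The roots are real and move continuously, so they stay in $(a,b)$.

In general, apply this to $(a-1/k,b+1/k)$ and pass to a subsequence as $k\to\infty$. The chosen weights are bounded, since the sum of the roots is bounded.
\end{proof}

\begin{theorem}\label{out}
For every integer $d\geq2$, every graph has a reweighted subgraph $H$ that is a $\rho_d$-spectral sparsifier, where
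\[
\rho_d=\frac{d+\sqrt d}{d-\sqrt{d+1}},
\]
and that can be oriented with all out-degrees at most $d$. In particular, $H$ is $d$-uniformly sparse.
\end{theorem}
\begin{proof}
By Lemma \ref{foster}, the total leverage of any set of edges is at most the number of vertices they meet. So by the max-flow min-cut theorem, each edge can divide its leverage between its two endpoints so that no vertex receives more than $1$. Let $\pi_{u,e}$ be the fraction that $e$ gives to $u$, and put
\[
B_u=\sum_{e\ni u}\pi_{u,e}\,v_ev_e^T .
\]
By \eqref{iso}, $\tr B_u\leq1$ and $\sum_uB_u=I$ on the range of $L_G$.

Form the list of Lemma \ref{roots}, and apply Lemma \ref{round} to each of its $dn$ entries in turn. Every copy of $B_u/d$ becomes zero or a positive multiple of $v_ev_e^T$ for one edge $e$ at $u$. In the latter case we say that $u$ chooses $e$. By Theorem \ref{mss}, the sum of the resulting matrices has its spectrum in \eqref{window}. This sum is $(L_G^+)^{1/2}L_H(L_G^+)^{1/2}$ for a weighting $H$ of the chosen edges, and a scalar multiple of $H$ is a $\rho_d$-spectral sparsifier. Orient each edge away from an endpoint that chose it.
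\end{proof}

\begin{corollary}\label{eps}
Let $\epsilon>0$ and $d_\epsilon=(1+2/\epsilon)^2$. Every graph has a reweighted subgraph that is a $(1+\epsilon)$-spectral sparsifier, can be oriented with out-degrees at most $\lceil d_\epsilon\rceil+1$, and has arboricity at most $\lceil d_\epsilon\rceil+2$.
\end{corollary}
\begin{proof}
Take $d=\lceil d_\epsilon\rceil+1$. Both $1/\sqrt d$ and $\sqrt{d+1}/d$ are at most $1/\sqrt{d-1}\leq1/\sqrt{d_\epsilon}$. Hence $\rho_d\leq(\sqrt{d_\epsilon}+1)/(\sqrt{d_\epsilon}-1)=1+\epsilon$. Lemma \ref{forests} bounds the arboricity.
\end{proof}

For $d=2$, Lemma \ref{forests} gives three forests. The third can be removed at the cost of doubling the approximation factor.

\begin{theorem}\label{twentysix}
Every graph has a reweighted subgraph that is the union of two forests and is a $\rho$-spectral sparsifier, with $\rho=2(2+\sqrt2)(2+\sqrt3)<26$.
\end{theorem}
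\begin{proof}
For a graph $H$ on $V$, let $f_H(U)=2|U|-|E_H(U)|$, where $E_H(U)$ is the set of edges of $H$ inside $U$. This function is submodular. Suppose that $f_H\geq i$ on all nonempty sets, where $i\in\{0,1\}$. We find a subgraph $H'$, with the same conductances, such that $L_{H'}\succeq\frac12L_H$ and $f_{H'}\geq i+1$ on all nonempty sets.

Call a nonempty set $U$ tight if $f_H(U)=i$. If two tight sets meet, then their intersection is tight, since
\[
f_H(U\cap U')\leq f_H(U)+f_H(U')-f_H(U\cup U')\leq i .
\]
So the minimal tight sets are pairwise disjoint. Each minimal tight set $U$ spans at least $2|U|-1$ edges. By Lemma \ref{foster}, applied in the induced subgraph $H[U]$, one of these edges has leverage at most $1/2$ in $H[U]$. The Laplacian of that edge is then at most $\frac12L_{H[U]}$.

Delete one such edge from every minimal tight set to get $H'$. By disjointness, $L_H-L_{H'}\preceq\frac12L_H$. Every tight set contains a minimal one and so loses an edge. Thus $f_{H'}\geq i+1$ on all nonempty sets.

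Now take $H$ from Theorem \ref{out} with $d=2$, so that $f_H\geq0$. Applying this step twice gives $H''$ with $\frac14L_H\preceq L_{H''}\preceq L_H$ and $|E_{H''}(U)|\leq2(|U|-1)$ for all nonempty $U$. By Nash-Williams' theorem, $H''$ is the union of two forests. Doubling its conductances gives a $2\rho_2$-spectral sparsifier of $G$, and $\rho_2=(2+\sqrt2)(2+\sqrt3)$.
\end{proof}

\subsection{Two Cannot Be Lowered}

\begin{theorem}\label{lower}
Give $K_n$ and $K_{2,m}$ unit conductances.
\begin{enumerate}
\item If a weighted forest is a $\rho$-spectral sparsifier of $K_n$, then $\rho^2\geq n/2$.
\item If a reweighted subgraph of $K_{2,m}$ is a $\rho$-spectral sparsifier and is $k$-uniformly sparse with $k<2$, then $\rho^2\geq(2-k)m/8$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use \eqref{def} only for indicator vectors of cuts.

For the first claim, the forest must be connected. Choose a vertex $v$ whose removal leaves components with at most $n/2$ vertices each. The single edge from $v$ to a component $X$ has conductance at least $|X|(n-|X|)/\rho\geq|X|n/(2\rho)$. So the weighted degree of $v$ is at least $(n-1)n/(2\rho)$. It is also at most $\rho(n-1)$.

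For the second claim, call the sparsifier $H$, and let $u,u'$ form the side of size two. Let $j$ count the other vertices that keep both of their edges in $H$. Together with $u$ and $u'$ they span $2j$ edges. So $2j\leq k(j+2)$, and $j\leq4/(2-k)$.

Let $X$ consist of $u$ and the vertices whose only neighbor in $H$ is $u$. Its boundary has weight $m$ in $K_{2,m}$. Its boundary in $H$ consists of $j$ edges. Each of these has conductance at most $2\rho$, because it meets a vertex of degree $2$ in $K_{2,m}$. Therefore $m/\rho\leq2\rho j\leq8\rho/(2-k)$.
\end{proof}

\section{Applications to Approximating Cut Queries}

The query procedure of \cite[Lemma 4.3]{CCPP} is stated for treelike orderings, but an orientation is all that it needs.

\begin{lemma}\label{query}
Suppose $H$ is given with an orientation of maximum out-degree $d\geq1$. After linear-time preprocessing, the weight of the boundary of any $X\subseteq V$ in $H$ can be computed with $O(d|X|)$ operations, reading at most $d|X|$ edges.
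\end{lemma}
\begin{proof}
Store the weighted degree and the outgoing edges of each vertex. Given $X$, mark its vertices and scan their outgoing edges. This finds each edge inside $X$ once. Subtract twice the weight of these edges from the sum of the weighted degrees in $X$, and clear the marks.
\end{proof}

Combining this with Theorem \ref{main} and Corollary \ref{eps} gives the following.

\begin{corollary}
The weight of the boundary of any $X\subseteq V$ in $G$ can be estimated
\begin{itemize}
\item within an absolute constant factor, from $|X|$ stored degrees and at most $2|X|$ edges, by a data structure that is built in deterministic polynomial time when the conductances are rational, and
\item within a factor $1+\epsilon$, from $|X|$ stored degrees and at most $(\lceil d_\epsilon\rceil+1)|X|$ edges, by a data structure whose construction time we do not bound.
\end{itemize}
\end{corollary}

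\section{Final Note}

The number two is optimal, but we make no such claim for the approximation factors. We do not know how to attain the factors of Theorems \ref{out} and \ref{twentysix} in polynomial time. Also, the second part of Theorem \ref{lower} concerns subgraphs only. We leave open whether a sparsifier that may use new edges can be $(1+\delta)$-uniformly sparse, with an approximation factor that depends only on $\delta$.

\end{document}
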